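# Black-box optimization with a politician that learns the metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck and Lee proved that steepest descent with a geometric politician needs $O(\min(n\log\kappa,\kappa))$ iterations per digit of accuracy. We construct a parameter-free politician that needs $O(\min(n,\sqrt{\kappa_*}))$, where $\kappa_*\le\kappa$ is the condition number in the best, unknown, system of coordinates. Up to logarithms, learning these coordinates costs an extra $n+\sqrt{n\kappa_*\log(1/\varepsilon)}$ iterations. We show that the resulting complexity is optimal for deterministic algorithms, up to a factor $\log^2\kappa_*$, even when exact line searches are allowed.

## 1 Introduction

A black-box method learns about a convex function $f$ by asking for values and gradients [NY83, Nes04]. Bubeck and Lee allow the answer to concern a different point, provided that this point is at least as good.

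**Definition 1** ([BL16]). A *politician* for $f$ maps a query $x$ and the history of its earlier answers to a point $y$ with $f(y)\le f(x)$. It reports $y$, $f(y)$ and $\nabla f(y)$.

Throughout, $f:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient and satisfies $\alpha I\preceq\nabla^2f\preceq\beta I$ with $\alpha>0$. Hessian inequalities are meant almost everywhere. We write $\kappa=\beta/\alpha$, $x^*$ for the minimizer, and $\Delta(x)=f(x)-f(x^*)$.

The geometric politician of [BL16] performs a line search through the query and a center of an intersection of balls. When this is the center of gravity or the John center, the main theorem of [BL16] states that steepest descent (SD) with this politician, called SD+, satisfies
$$\Delta(y_k)\le\kappa\Big(1-\frac1{\Theta(\min(n\log\kappa,\kappa))}\Big)^k\Delta(x_0),\qquad \Delta(y_k)\le\frac{2\beta R^2}{k+4},\tag{1}$$
where $R=\max_{f(x)\le f(x_0)}\|x-x^*\|$. Its authors point out three shortcomings: the analysis does not cover the volumetric center that they implement, the factor $\log\kappa$ is extraneous, and the rate is not accelerated.

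In terms of $n$ and $\kappa$ alone, the optimal cost per digit is $\min(n,\sqrt\kappa)$. Obozov and Gasnikov [OG26] recently determined this complexity up to constants, for known parameters. However, $\kappa$ depends on the coordinates, and the condition number $\kappa_*$ in the best coordinates (Section 2) can be arbitrarily smaller.

Since BFGS is affine invariant, its global analyses [JJM24, Rod24] give $O(\kappa_*)$ iterations per digit after an initial phase. Online scaling [GCYU25] has a similar guarantee. For diagonal changes of coordinates, see [KPSH23], and [TPKO26] for an accelerated rate when $f(x^*)$ is known. Acceleration in the best of finitely many given norms is obtained in [MO26]. Explicit superlinear rates such as those of [MP26] require a Lipschitz Hessian, which we do not assume. We know of no earlier bound in terms of $n,\kappa,\kappa_*$ with fewer than $\min(n,\sqrt\kappa,\kappa_*)$ iterations per digit.

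We keep the line search of [BL16] and change the center. With $J=\log(1/\varepsilon)$ and $D=n\log(eK)$, let
$$\mathcal N(n,\kappa,K,\varepsilon)=\min\Big\{\sqrt\kappa\,J,\quad D+nJ,\quad D+\sqrt{KJ(J+D)}\Big\}.\tag{2}$$
Our *metric politician* (Sections 3 and 4) reaches $\Delta\le\varepsilon\Delta(x_0)$ in $O(\mathcal N(n,\kappa,\kappa_*,\varepsilon))$ iterations without knowing any parameter (Theorem 1). No deterministic algorithm improves on this by more than a factor $O(\log^2\kappa_*)$ (Theorem 2). The first two terms of (2) come from adapting classical methods. The main contributions are the third term and the lower bound.

## 2 Affine invariant condition number

**Definition 2.** A pair $(H,K)$ with $H\succ0$ is *admissible* if $H/K\preceq\nabla^2f\preceq H$. The smallest $K$ in an admissible pair is denoted $\kappa_*$.

The minimum exists by compactness. The pair $(\beta I,\kappa)$ is admissible, and every strongly convex quadratic has $\kappa_*=1$.

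Write $\|x\|_B^2=x^\top Bx$ and $\ell_y(z)=f(y)+\nabla f(y)^\top(z-y)$. For an admissible pair, the standard inequalities [Nes04, Section 2.1] give
$$f(z)-\ell_y(z)\ge\tfrac12\max\Big\{\|\nabla f(z)-\nabla f(y)\|_{H^{-1}}^2,\ \tfrac1K\|z-y\|_H^2\Big\},\tag{3}$$
$$\tfrac1{2K}\|z-x^*\|_H^2\le\Delta(z)\le\tfrac12\min\Big\{\|z-x^*\|_H^2,\ K\|\nabla f(z)\|^2_{H^{-1}}\Big\}.\tag{4}$$
We compare a guess $B\succ0$ with $H$ through the potential of Byrd and Nocedal [BN89],
$$\Psi(B)=\operatorname{tr}(H^{-1}B)-\log\det(H^{-1}B)-n\ \ge0 .$$

A first guess comes from the classical construction of conjugate directions. For $i=1,\dots,n$, choose $s_i\ne0$ orthogonal to $w_1,\dots,w_{i-1}$ by some fixed rule, and compute the *probe* $w_i=\nabla f(x_0+s_i)-\nabla f(x_0)$. Set
$$B_0=\sum_{i=1}^n\frac{w_iw_i^\top}{s_i^\top w_i}.$$

**Proposition 1.** For every admissible pair, $\operatorname{tr}(H^{-1}B_0)\le n$ and $\det(H^{-1}B_0)\ge K^{-n}$. In particular $0\prec B_0\preceq nH$ and $\Psi(B_0)\le n\log K$.

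*Proof.* Adding (3) to its symmetric version gives $s_i^\top w_i\ge\max\{\|w_i\|^2_{H^{-1}},\|s_i\|_H^2/K\}>0$. This proves the trace bound.

Let $S,W$ have columns $s_i,w_i$. The matrix $S^\top W$ is triangular, with determinant $\pi=\prod_is_i^\top w_i$. Hence $\det B_0=\det(W)^2/\pi=\pi/\det(S)^2$. By Hadamard's inequality,
$$\det(H^{-1}B_0)=\frac{\pi}{\det(S^\top HS)}\ge\prod_i\frac{s_i^\top w_i}{\|s_i\|_H^2}\ge K^{-n}.\qquad\blacksquare$$

## 3 Learning the metric

The procedures below *submit* a center $c$ and receive an answer $y$, with its value and gradient. They rely only on
$$\nabla f(y)^\top(c-y)=0,\qquad\text{and hence}\qquad f(y)=\ell_y(c)\le f(c).\tag{5}$$
This holds when $y$ minimizes $f$ on a line through $c$, and also when $y=c$.

Algorithm 1 is Nesterov's accelerated scheme [Nes05] in a variable metric $B$. Its two matrix updates resemble the two halves of the BFGS formula, but they happen at different times. The metric grows when a gradient step fails, and it shrinks along the *averaged* gradient at the end of the run. In a second, scalar mode, $B$ remains a multiple of $I$.

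> **Algorithm 1: Epoch$(p,T)$.** The matrix $B$ is modified in place.
>
> Start with $x=p$, $A=0$, $t=1$ and the affine function $\Lambda=0$. While $t\le T$, perform the following step.
>
> 1. Let $a=t/16$ and $z=p-B^{-1}\nabla\Lambda$. Submit $c=(Ax+az)/(A+a)$ and receive $y$, with gradient $g$.
> 2. Submit $y-\frac18B^{-1}g$ and receive $y'$, with gradient $g'$.
> 3. If $f(y')\le f(y)-\frac1{16}\|g\|^2_{B^{-1}}$, *accept*: set $x\leftarrow y'$, $\Lambda\leftarrow\Lambda+a\ell_y$, $A\leftarrow A+a$, $t\leftarrow t+1$.
> 4. Otherwise *reject*: let $u=(g-g')/\sqrt{2(f(y)-\ell_{y'}(y))}$. Set $B\leftarrow B+uu^\top$ in matrix mode, or $B\leftarrow\|u\|^2I$ in scalar mode.
>
> Let $v=\nabla\Lambda/A$. In matrix mode, if $v\neq0$, *shrink*: set $B\leftarrow B-vv^\top/(2\|v\|^2_{B^{-1}})$. Return $x$.

The next two propositions hold for every admissible pair.

**Proposition 2.** At a rejection, $u$ is well defined, $\|u\|^2_{H^{-1}}\le1$ and $\|u\|^2_{B^{-1}}\ge8$. In matrix mode, a rejection decreases $\Psi$ by at least $1$.

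*Proof.* Let $\gamma=\|g\|^2_{B^{-1}}$ and $\sigma=f(y)-\ell_{y'}(y)\ge0$. If $\gamma=0$, the step is accepted by (5), so $\gamma>0$.

By (5), $\ell_{y'}(y)=f(y')+\frac18g'^\top B^{-1}g$. Rejection therefore means $\sigma<\frac{\gamma}{16}-\frac18g'^\top B^{-1}g$, that is,
$$(g-g')^\top B^{-1}g>\gamma/2+8\sigma\ge4\sqrt{\gamma\sigma}.$$
Thus $g\ne g'$, and (3) gives $\sigma>0$ and $\|u\|_{H^{-1}}\le1$. Cauchy–Schwarz gives $\|g-g'\|^2_{B^{-1}}\ge16\sigma$, so $\|u\|^2_{B^{-1}}\ge8$. Finally, $\Psi$ changes by
$$\|u\|^2_{H^{-1}}-\log(1+\|u\|^2_{B^{-1}})\le1-\log9<-1.\qquad\blacksquare$$

Define $\lambda=\|v\|^2_{H^{-1}}/\|v\|^2_{B^{-1}}$, with $B$ taken before shrinking, and $\lambda=0$ if $v=0$. Shrinking keeps $B$ positive definite and halves its determinant, so it changes $\Psi$ by $\log2-\lambda/2$. We now show that an epoch which fails to halve the gap has a large $\lambda$.

**Proposition 3.** Until the shrinking step,
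$$Af(x)\le\min_\zeta\Big\{\Lambda(\zeta)+\tfrac12\|\zeta-p\|_B^2\Big\}.\tag{6}$$
The output satisfies $f(x)\le f(p)$. If $\Delta(x)>\Delta(p)/2$, then $\lambda>T^2/(256K)$.

*Proof.* Inequality (6) holds initially. Rejections preserve it because they increase $B$.

Consider the $t$-th accepted step. Here $A+a=t(t+1)/32$, so $a^2/2\le(A+a)/16$. The old minimum in (6) is attained at $z$ and is at least $Af(x)\ge A\ell_y(x)$. The new minimum is therefore at least
$$A\ell_y(x)+a\ell_y(z)-\tfrac{a^2}2\|g\|^2_{B^{-1}}\ge(A+a)\Big(\ell_y(c)-\tfrac1{16}\|g\|^2_{B^{-1}}\Big)\ge(A+a)f(y'),$$
where the last inequality uses (5). This proves (6).

At the end of the epoch, $\bar\ell=\Lambda/A$ is a minorant of $f$ with gradient $v$, and (6) reads
$$f(x)\le\bar\ell(p)-\tfrac A2\|v\|^2_{B^{-1}}.$$
So $f(x)\le f(p)$. If $\Delta(x)>\Delta(p)/2$, the same inequality gives
$$A\|v\|^2_{B^{-1}}<\Delta(p),\qquad v^\top(p-x^*)=\bar\ell(p)-\bar\ell(x^*)\ge\Delta(x)>\Delta(p)/2 .$$
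Since $\|p-x^*\|_H^2\le2K\Delta(p)$, we obtain $\|v\|^2_{H^{-1}}>\Delta(p)/(8K)$. Hence $\lambda>A/(8K)\ge T^2/(256K)$. $\blacksquare$

## 4 Metric politician

The right epoch length depends on $\kappa_*$ and on the target accuracy. We choose it from function values, in the spirit of adaptive restart schemes such as [AKL19].

The routine $\mathrm{Block}(p,m,N)$ returns $p$ if $m>N$. Otherwise it runs $m$ epochs of length $T=\lceil N/m\rceil$, the first from $p$ and each later one from the previous output, and it returns the last output. In matrix mode, if the block contained fewer than $2m$ rejections, $B$ is then restored to its value at the start of the block.

> **Algorithm 2: Restarts.** Set $p=x_0$. For $N=1,2,4,\dots$, run the following *stage*.
>
> 1. Let $p'=\mathrm{Block}(p,1,N)$.
> 2. If $f(p')<f(p)$, let $\hat X=1+\log_2\dfrac{f(x_0)-f(p')}{f(p)-f(p')}$ and set $p\leftarrow\mathrm{Block}(p',\lceil6\hat X\rceil,N)$.

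We also use Vaidya's volumetric center method ([Vai96]; see [Bub15, Section 2.3]), in the following form. Given an ellipsoid $E\subset\mathbb R^n$ and $\rho\in(0,1)$, the method deterministically proposes $O(n\log(2n/\rho))$ points $c_i$ and receives a vector $g_i\ne0$ after each one. It uses polynomially many arithmetic operations and guarantees
$$\operatorname{vol}\{z\in E:\ g_i^\top(z-c_i)\le0\text{ for all }i\}<\rho^n\operatorname{vol}E.\tag{7}$$

We can now define the politician. If it ever meets a zero gradient, it answers with that point from then on.

> **Algorithm 3: Metric politician.**
>
> Answer the initial query by $y_0=x_0$. Let $x_0^+$ minimize $f$ on $x_0+\mathbb R\nabla f(x_0)$, and set $b_0=\|\nabla f(x_0)\|^2/\big(2(f(x_0)-f(x_0^+))\big)$.
>
> At iteration $k\ge1$, given the query $x_k$, take the next center $c_k$ from the four procedures below in cyclic order. Answer with the minimizer $y_k$ of $f$ on the affine hull of $\{x_k,c_k\}$, and pass $y_k$ to that procedure. If $k\le n$, also compute the $k$-th probe.
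>
> * **(a)** Run $\mathrm{Epoch}(x_0,\infty)$ in scalar mode from $B=b_0I$.
> * **(b)** Run Algorithm 2 in scalar mode from $B=b_0I$.
> * **(c)** Run Algorithm 2 in matrix mode from $B=B_0$.
> * **(d)** Run $\mathrm{Epoch}(x_0,1)$ in matrix mode from $B=B_0$, and let $\delta$ be the decrease in $f$ that it achieves. Then, for $\theta=2^i\log(2n)$ with $i=0,1,\dots$, run Vaidya's method on $E_\theta=\{z:\|z-x_0\|^2_{B_0}\le e^{2\theta}\delta\}$ with $\rho=e^{-2\theta}$, giving it the gradients at the answers.
>
> Each procedure has its own matrix. While $k\le n$, procedures (c) and (d) wait, and their turns use $c_k=x_0$.

Each iteration costs one line search and one gradient, and there are $n$ additional gradients in total. Note that $b_0\in[\alpha,\beta]$. We write $M^\sharp$ for a first-order method $M$ run with this politician.

## 5 Discussion

The following guarantee is proved in Appendix A.

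**Theorem 1.** There is an absolute constant $C$ with the following property. Let $M$ be any first-order method, let $y_0,y_1,\dots$ be the answers in $M^\sharp$, and let $\Delta_k=\min_{i\le k}\Delta(y_i)$. Then, for all $\varepsilon\in(0,1/2]$,
$$\Delta_k\le\varepsilon\Delta(x_0)\qquad\text{whenever}\qquad k\ge C\,\mathcal N(n,\kappa,\kappa_*,\varepsilon),$$
and, for all $k\ge1$,
$$\Delta_k\le\frac{C\beta\|x_0-x^*\|^2}{k^2}.$$
The first bound is also attained by a deterministic parameter-free method that uses the standard oracle and no line search.

For steepest descent the values $f(y_k)$ are nonincreasing, so $\Delta_k=\Delta(y_k)$. The first two terms of (2) give
$$\Delta(y_k)\le2e\kappa_*\exp\Big(-\frac{k}{C\min(n,\sqrt\kappa)}\Big)\Delta(x_0).$$
Thus SD$^\sharp$ improves both rates in (1). It is accelerated, it has no $\log\kappa$ in the exponent, and its centers are computable in polynomial time. The last two terms of (2) give, for an absolute constant $C'$ and all $k\ge C'\sqrt{\kappa_*}\,n\log(e\kappa_*)$,
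$$\Delta(y_k)\le\exp\Big(-\frac{k}{C'\min(n,\sqrt{\kappa_*})}\Big)\Delta(x_0).$$

For the lower bound, a *round* consists of naming a point or a line and receiving the minimizer of $f$ on it, with its value and gradient. An iteration of SD+ or SD$^\sharp$ takes $O(1)$ rounds. The next result is proved in Appendix B.

**Theorem 2.** There are absolute constants $c,C_0>0$ with the following property. Let $n,K,1/\varepsilon\ge C_0$ and $\kappa\ge K$. For every deterministic algorithm, even one that knows these parameters, there is a function with condition number at most $\kappa$ and with $\kappa_*\le K$ on which the algorithm needs at least
$$c\,\mathcal N(n,\kappa,K,\varepsilon)/\log^2K$$
rounds to obtain an answer $y$ with $\Delta(y)\le\varepsilon\Delta(x_0)$.

In particular, a deterministic algorithm cannot learn the metric in $\tilde O(n)$ rounds and then run at the rate $\sqrt{\kappa_*}$. For $K=n$, $J=\sqrt n$ and $\kappa= n^2$, this would take $\tilde O(n)$ rounds, whereas the complexity is $\tilde\Theta(n^{5/4})$.

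These results have the following limits.

* We changed the center. Whether the unmodified SD+ is accelerated remains open.
* The gain from $\kappa_*$ starts after $n$ iterations and uses $n\times n$ matrices in exact arithmetic. When $\kappa_*=\kappa$, we do not improve on the minimax bounds of [OG26].
* Theorem 2 leaves a factor $\log^2K$ and does not cover randomized algorithms.

## Appendix A. Convergence of $M^\sharp$

We analyze (b) and (c) together. In matrix mode, take an admissible pair with $K=\kappa_*$ and put $\bar D=D=n\log(e\kappa_*)$. In scalar mode, take $(H,K)=(\beta I,\kappa)$ and put $\bar D=0$. Let
$$\tau(m)=32\sqrt{Km(m+\bar D)} .$$
This function is increasing, and it satisfies $\tau(m)\ge m$ and $\tau(4m)\ge2\tau(m)$.

**Lemma 1.** In any block with $N\ge\tau(m)$, more than $m/2$ epochs halve the gap. If the blocks run so far contain $m_1,\dots,m_s$ epochs, their total number of rejections is at most $2D+2\sum_im_i$ in matrix mode, and at most $\log_8\kappa$ in scalar mode.

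*Proof.* If $N\ge\tau(m)$, Proposition 3 shows that an epoch which does not halve the gap has
$$\lambda>\frac{N^2}{256Km^2}\ge\frac{4(m+\bar D)}m.\tag{8}$$

In scalar mode $B=bI$. By Proposition 2, a rejection multiplies $b$ by at least $8$ and keeps $b\le\beta$. Since $b_0\ge\alpha$, there are at most $\log_8\kappa$ rejections. Also $\lambda\le b/\beta\le1$, so (8) never holds.

In matrix mode every epoch terminates, by Proposition 2 and $\Psi\ge0$. Before a possible restoration, a block with $r$ rejections satisfies
$$0\le\Psi_{\rm end}\le\Psi_{\rm start}-r+m-\tfrac12\sum_{j=1}^m\lambda_j.\tag{9}$$
If the new matrix is kept, then $r\ge2m$ and $\Psi$ has decreased by at least $r/2$. Otherwise $\Psi$ returns to its old value and $r<2m$. Since $\Psi(B_0)\le D$, this proves the bound on rejections. It also shows that $\Psi_{\rm start}\le D$ for every block.

By (9), $\sum_j\lambda_j\le2(m+D)$. Hence fewer than $m/2$ epochs satisfy (8). $\blacksquare$

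**Lemma 2.** Algorithm 2 finds a point with $\Delta\le\varepsilon\Delta(x_0)$ within $O(\sqrt\kappa J)$ submissions in scalar mode, and within $O(D+\sqrt{\kappa_*J(J+D)})$ submissions in matrix mode.

*Proof.* Let $X=1+\log_2(\Delta(x_0)/\Delta(p))$ at the start of a stage. This quantity is at least $1$ and never decreases. We prove by induction that $N\le2\tau(13X)$. This holds for $N=1$, and it passes to the next stage if $N<\tau(13X)$.

Suppose instead that $N\ge\tau(13X)$. Lemma 1 gives $\Delta(p')\le\Delta(p)/2$, so
$$\frac{\Delta(x_0)}{\Delta(p)}\le\frac{\Delta(x_0)-\Delta(p')}{\Delta(p)-\Delta(p')}\le\frac{2\Delta(x_0)}{\Delta(p)} .$$
Thus $X\le\hat X\le X+1$, and the second block has $6X\le m\le13X$. By Lemma 1 it halves the gap at least $3X$ times, so the next stage has $X'\ge4X$. Then
$$2N\le4\tau(13X)\le2\tau(13X'),$$
which completes the induction.

Every stage that starts with $\Delta(p)>\varepsilon\Delta(x_0)$ therefore has $N=O(\sqrt{KJ(J+\bar D)})$. A stage contains at most $3N$ accepted steps and at most $N+1$ epochs. Sum over the stages and add the rejections counted in Lemma 1. $\blacksquare$

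**Lemma 3.** Procedure (d) finds a point with $\Delta\le\varepsilon\Delta(x_0)$ within $O(D+nJ+n\log n)$ submissions.

*Proof.* Take $K=\kappa_*$. The initial epoch has at most $D$ rejections, each with $uu^\top\preceq H$. At its accepted step we thus have $B\preceq(n+D)H\preceq2DH$, and (4) gives
$$f(y)-f(y')\ge\frac{\|g\|^2_{H^{-1}}}{32D}\ge\frac{\Delta(y)}{16DK}.$$
The first center of that step is $x_0$, so $f(y)\le f(x_0)$. It follows that $\Delta(x_0)/(16DK)\le\delta\le\Delta(x_0)$.

Let $\mathcal S=\{z:\Delta(z)\le\varepsilon\Delta(x_0)\}$. By (4) and Proposition 1, every $z\in\mathcal S$ satisfies
$$\|z-x_0\|^2_{B_0}\le8nK\Delta(x_0)\le128nDK^2\delta .$$
Moreover, $\mathcal S$ contains $\{z:\|z-x^*\|_H^2\le2\varepsilon\Delta(x_0)\}$. Hence
$$\Big(\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}E_\theta}\Big)^{2/n}\ge\frac{2\varepsilon\Delta(x_0)}{e^{2\theta}\delta}\det(H^{-1}B_0)^{1/n}\ge\frac{\varepsilon e^{-2\theta}}K .$$
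Once $e^{2\theta}\ge128nDK^2/\varepsilon$, we have $\mathcal S\subset E_\theta$ and $\operatorname{vol}\mathcal S\ge\rho^n\operatorname{vol}E_\theta$.

If the answer $y$ to a center $c$ lies outside $\mathcal S$, then (5) gives, for all $z\in\mathcal S$,
$$\nabla f(y)^\top(z-c)=\nabla f(y)^\top(z-y)\le f(z)-f(y)<0 .$$
By (7), this cannot hold for every answer of the run. So the first such $\theta$, which is $O(\log(nK/\varepsilon))$, produces a point of $\mathcal S$. Each run costs $O(n\theta)$ submissions, and $\theta$ doubles between runs. $\blacksquare$

*Proof of Theorem 1.* Each procedure receives a quarter of the iterations, and (c) and (d) are delayed by only $n\le D$ iterations. Lemma 2 gives the first and third terms of (2).

If $\kappa_*\ge n$, then $n\log n\le D$, and Lemma 3 gives the second term. If $\kappa_*<n$, the second term follows from the third, because
$$\sqrt{\kappa_*J(J+D)}\le\sqrt nJ+\sqrt{nJD}\le2nJ+D .$$

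For the sublinear rate, consider (a) and write $R_0=\|x_0-x^*\|$. After $t$ accepted steps, evaluating (6) at $x^*$ and using $B\preceq\beta I$ gives $\Delta(x)\le16\beta R_0^2/t^2$. After $r$ rejections, $8^rb_0\le\beta$. Since
$$\Delta(x_0)^2\le\|\nabla f(x_0)\|^2R_0^2\le2b_0\Delta(x_0)R_0^2,$$
we get $\Delta(x_0)\le2\cdot8^{-r}\beta R_0^2$. After $k$ iterations, $t+r\ge\lfloor k/8\rfloor$, so one of these two bounds is $O(\beta R_0^2/k^2)$.

With the standard oracle, take $y_k=c_k$ and $b_0=\|w_1\|/\|s_1\|\in[\alpha,\beta]$. Lemmas 1–3 are unchanged. $\blacksquare$

## Appendix B. Lower bound

Following [NY83], we nest hard problems at decreasing scales. Each starts as a tridiagonal quadratic, as in [Nes04]. The difficulty is that one matrix must precondition all scales, although the scales reuse the same $n$ dimensions.

We handle this in two steps. After the algorithm has worked at a scale, we replace its quadratic by a function that gives the same answers but whose large curvature is controlled by few vectors. We then choose the later scales at random, so that they are nearly orthogonal to those vectors.

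The replacement uses a convex envelope, as in [ALM18], and an $\ell_p$ norm with logarithmic $p$, as in [GN15]. We need the following inequality [BCL94], valid for $p\ge2$:
$$\|a+b\|_p^2+\|a-b\|_p^2\le2\|a\|_p^2+2(p-1)\|b\|_p^2 .$$

**Lemma 4.** Let $P\succeq0$ and $\xi_1,\dots,\xi_T\in\mathbb R^n$. There are a set $U$ of at most $T^2$ vectors, each satisfying $uu^\top\preceq P$, and an even, convex, 2-homogeneous function $\phi\ge0$ with the following properties. At each $\xi_t$, the function $\phi$ has the same value and gradient as $\frac12\|\cdot\|_P^2$. Its gradient is Lipschitz, and for every $G\succ0$,
$$\nabla^2\phi\preceq9\log(eT)\Big(\max_{u\in U}\|u\|^2_{G^{-1}}\Big)G .$$

*Proof.* For a convex function, the last two properties follow from
$$\phi(x+h)+\phi(x-h)-2\phi(x)\le9\log(eT)\max_{u\in U}(u^\top h)^2,\tag{10}$$
so we prove (10) in their place. By composing with $P^{1/2}$, we may assume $P=I$. Points $\xi_t=0$ impose no further condition and can be discarded. If no point remains, take $\phi=0$ and $U=\{0\}$.

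Let $e_t=\xi_t/\|\xi_t\|$. For $s\ne t$, let $e_{ts}$ be the normalized component of $e_s$ orthogonal to $e_t$, or $0$ if that component vanishes. Let $U$ consist of all these vectors. With $p=2+\log T$, define
$$\phi_t(x)=\tfrac12(e_t^\top x)^2+\tfrac12\big\|(e_{ts}^\top x)_{s\ne t}\big\|_p^2,\qquad \phi(x)=\inf\sum_i\theta_i\phi_{t_i}(x_i).$$
The infimum is over finite convex combinations $x=\sum_i\theta_ix_i$ and indices $t_i$. The function $\phi$ is nonnegative, even, convex and 2-homogeneous.

Since $e_s\in\operatorname{span}(e_t,e_{ts})$, Cauchy–Schwarz gives $\frac12(e_s^\top x)^2\le\phi_t(x)$ for all $s,t$. Therefore
$$\tfrac12(e_s^\top x)^2\le\phi(x)\le\phi_s(x).$$
Both outer functions agree with $\frac12\|x\|^2$ to first order at $\xi_s$, so $\phi$ does too.

Each $\phi_t$ satisfies (10), because $1+(p-1)T^{2/p}\le9\log(eT)$. Shifting every $x_i$ by $\pm h$ in the infimum shows that $\phi$ satisfies it as well. $\blacksquare$

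**Lemma 5.** Let $K$ exceed a sufficiently large absolute constant, and let $\mu=1400\log^2K/K$. Suppose that the integers $m,T\ge1$ satisfy
$$T\le\min\{n/12,\ 1/\mu\},\qquad \mu T^2\le\max\{1,\ n/(4m)\}.$$
For every deterministic algorithm there is a function with $\kappa_*\le K$ and condition number at most $222(1/\mu+T^2)\log K$ on which the first $mT$ answers satisfy $\Delta(y)>K^{-28m}\Delta(x_0)$.

*Proof.* **Step 1: the ingredients.** Define the $T\times T$ tridiagonal matrix $L$ by
$$\xi^\top L\xi=\xi_1^2+\sum_{i<T}(\xi_{i+1}-\xi_i)^2 .$$
Then $L\preceq4I$ and $L\mathbf 1=(1,0,\dots,0)^\top$. Also $(L^{-1})_{ij}=\min(i,j)$, so $\operatorname{tr}L^{-1}\le T^2$. Let $\Sigma=\mu L^{-1}$ if $\mu T^2>1$, and $\Sigma=0$ otherwise. In both cases,
$$\Sigma\preceq\mu L^{-1}\preceq I+\Sigma,\qquad\operatorname{tr}\Sigma\le\min\{\mu T^2,\ n/(4m)\}.$$

There are $m$ phases of $T$ rounds. Phase $j$ constructs an $n\times T$ matrix $W_j$ with orthonormal columns $w_{j,1},\dots,w_{j,T}$. Put $r_j=K^{-14j}$ and $z_0=x_0$, and define
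$$z_j=z_{j-1}+r_jW_j\mathbf 1,\qquad P_j=W_jLW_j^\top+\mu(I-W_jW_j^\top),$$
$$S_j=W_j\Sigma W_j^\top,\qquad A_j=\mu(I+S_j)^{-1},\qquad M_j=\sum_{l\le j}S_l .$$
Since $\mu P_j^{-1}\preceq I+S_j$, the matrix $P_j-A_j$ is positive semidefinite. It vanishes on the orthogonal complement of the range of $W_j$.

Let $a_j=K^4r_{j+1}$ and $b_j=K^8r_j$, except that $a_m=0$ and $b_1=\infty$. Define $h_j$ on $[0,\infty)$ by $h_j(0)=0$ and
$$h_j'(t)=\max\Big\{0,\ \min\big\{t,\ 2(t-a_j),\ b_j-K^{-3}(t-b_j)\big\}\Big\},$$
omitting the last entry when $j=1$. Then $0\le h_j'(t)\le t$ and $-K^{-3}\le h_j''\le2$. The function $h_j$ vanishes on $[0,a_j]$ and has derivative $t$ on $[2a_j,b_j]$. For $j>1$ it equals a constant $h_j(\infty)$ beyond $(1+K^3)b_j$.

The hard function will be $f=\sum_{j=1}^mf_j$, where $f_j$ is fixed at the end of phase $j$.

**Step 2: the adversary.** Extend the algorithm arbitrarily to all transcripts. Let $V_j$ be spanned by the eigenvectors of $M_{j-1}$ with eigenvalue at most $1$. Since $\operatorname{tr}M_{j-1}\le n/4$, we have $\dim V_j\ge3n/4$.

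In round $t$ of phase $j$, the algorithm names a point or line $\Gamma_t$. Consider the subspace of $V_j$ orthogonal to $w_{j,1},\dots,w_{j,t-1}$ and to the sets $\Gamma_i-z_{j-1}$ for $i\le t$. Its dimension $d$ is at least $3n/4-3T\ge n/2$. Choose $w_{j,t}$ with independent uniform coordinates $\pm d^{-1/2}$ in an orthonormal basis of this subspace.

For $x\in\Gamma_t$, the vector $\xi=x-z_{j-1}$ will be orthogonal to $w_{j,i}$ for all $i\ge t$. We have
$$\|x-z_j\|^2_{P_j}=\xi^\top P_j\xi-2r_jw_{j,1}^\top\xi+r_j^2,\qquad P_j\xi=\mu\xi+W_j(L-\mu I)W_j^\top\xi .$$
Since $L$ is tridiagonal, the columns already chosen determine the value and gradient, at every point of $\Gamma_t$, of
$$F_j=\sum_{l<j}f_l+h_j\big(\|\cdot-z_j\|_{P_j}\big)+\sum_{l>j}h_l(\infty).$$
This function is coercive because $b_1=\infty$. The adversary answers with a minimizer $y_t$ of $F_j$ on $\Gamma_t$, together with $F_j(y_t)$ and $\nabla F_j(y_t)$.

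After the phase, apply Lemma 4 to $P_j-A_j$ and the points $y_t-z_j$. This gives $\phi_j$ and $U_j$. Set
$$q_j(x)=\tfrac12\|x-z_j\|^2_{A_j}+\phi_j(x-z_j),\qquad\nu_j=\sqrt{2q_j},\qquad f_j=h_j\circ\nu_j .$$
At each $y_t$, the function $f_j$ has the same value and gradient as the middle term of $F_j$. Moreover, $w_{j,T}^\top(y_t-z_j)=-r_j$, so
$$\|y_t-z_j\|\ge r_j.\tag{11}$$

**Step 3: a common preconditioner.** Let $G=(I+M_m)^{-1}$. The space $V_j$ is invariant under $M_{j-1}$ and contains the range of $S_j$. Hence $\|M_j\|\le\max\{\|M_{j-1}\|,1+\mu T^2\}$, and by induction $\|M_m\|\le1+\mu T^2$. It follows that $\mu G^{-1}\preceq3I$, and so
$$\mu G\preceq A_j\preceq\mu I\preceq3G .$$

Let $u\in U_j$. From $uu^\top\preceq P_j-A_j$ we get $u\in V_j$, $\|u\|^2\le4$ and $u^\top S_ju\le\mu u^\top P_j^{-1}u\le1$. Thus $u^\top(I+M_j)u\le9$.

It remains to bound $Z=\sum_{l>j}u^\top S_lu$. We use Gaussian linearization, as in [HKZ12]. Conditionally on the past, each later column $w$ satisfies $\mathbb Ee^{su^\top w}\le e^{4s^2/n}$ for all real $s$. So for $l>j$, conditionally on the phases before $l$,
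$$\mathbb E\exp(\theta^\top W_l^\top u)\le\exp(4\|\theta\|^2/n)\qquad\text{for all }\theta\in\mathbb R^T .$$
Integrating over $\theta\sim N(0,\frac m4\Sigma)$ gives
$$\mathbb E\exp\Big(\frac m8u^\top S_lu\Big)\le\det\Big(I-\frac{2m}n\Sigma\Big)^{-1/2}\le\Big(1-\frac{2m}n\operatorname{tr}\Sigma\Big)^{-1/2}\le\sqrt2 .$$
Therefore $\mathbb Ee^{mZ/8}\le2^{m/2}$, and
$$\mathbb P\big(Z>16\log(eT)\big)\le2^{m/2}(eT)^{-2m}.$$
There are at most $mT^2$ vectors $u$, and $mT^22^{m/2}(eT)^{-2m}<1$. We may thus fix the signs so that all of them satisfy $\|u\|^2_{G^{-1}}\le25\log(eT)$.

Write $Q_j=\nabla^2q_j$. Since $eT\le K$, Lemma 4 applied with $G$ and with $I$ gives
$$\mu G\preceq Q_j\preceq(228\log^2K)\,G,\qquad\frac I{1/\mu+T^2}\preceq Q_j\preceq(37\log K)\,I.\tag{12}$$
For large $K$ this implies $K^{-2}I\preceq Q_j\preceq\frac K2I$, and hence
$$\|x-z_j\|/K\le\nu_j(x)\le K\|x-z_j\| .$$

**Step 4: gluing the scales.** The gradient of $f_j$ is locally Lipschitz. This is clear away from $z_j$, and near $z_j$ the function $f_j$ equals $0$ or $q_j$. Almost everywhere,
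$$Q_j=\nu_j\nabla^2\nu_j+\nabla\nu_j\nabla\nu_j^\top,\qquad\nabla^2f_j=h_j'(\nu_j)\nabla^2\nu_j+h_j''(\nu_j)\nabla\nu_j\nabla\nu_j^\top .$$
Since $\nu_j$ is a norm of $x-z_j$, both terms of $Q_j$ are positive semidefinite. Consequently,
$$-K^{-3}Q_j\preceq\nabla^2f_j\preceq2Q_j .$$

Let $s=\|x-z_m\|$, and note that $\|z_j-z_m\|\le\sqrt T\sum_{l>j}r_l\le Kr_{j+1}$. We distinguish three ranges.

1. If $j<m$ and $s\le K^2r_{j+1}$, then $\nu_j(x)\le2K^3r_{j+1}<a_j$. So $f_j=0$ near $x$.
2. If $j>1$ and $s\ge K^{13}r_j$, then $\nu_j(x)\ge K^{12}r_j/2>(1+K^3)b_j$. So $f_j=h_j(\infty)$ near $x$.
3. If $K^6r_{j+1}\le s\le K^6r_j$, then $2a_j<K^5r_{j+1}/2\le\nu_j(x)\le2K^7r_j<b_j$. So $\nabla^2f_j=Q_j$ near $x$. This conclusion needs no lower bound on $s$ when $j=m$, and no upper bound when $j=1$.

Every $x$ is in the third range for some $j$. Since $K^{13}r_{l+2}<K^2r_{l+1}$, the first two ranges show that at most one other summand $f_l$ is not locally constant at $x$. Using $K^{-3}Q_l\preceq\frac12Q_j$, we obtain, almost everywhere,
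$$\tfrac12Q_j\preceq\nabla^2f\preceq Q_j+2Q_l .$$
By (12), $f$ is strongly convex and $\kappa_*\le1368\log^2K/\mu\le K$. Its condition number is at most $222(1/\mu+T^2)\log K$, and also at most $3K^3$. The first range shows that $\nabla f(z_m)=0$, so $x^*=z_m$.

**Step 5: consistency and error.** Let $y$ be an answer of phase $j$. By (11),
$$\|y-z_m\|\ge r_j/2\ge K^{13}r_{j+1}.$$
All summands $f_l$ with $l>j$ therefore equal $h_l(\infty)$ near $y$. So the reported value and gradient are those of $f$. This gradient is orthogonal to the named line, if there is one, and thus $y$ is the unique minimizer of $f$ on it. The transcript is therefore the run of the algorithm on $f$.

Finally, $\|x_0-z_m\|\le Kr_1$, so
$$\frac{\Delta(y)}{\Delta(x_0)}\ge\frac1{3K^3}\Big(\frac{r_m}{2Kr_1}\Big)^2>K^{-28m}.\qquad\blacksquare$$

*Proof of Theorem 2.* Suppose first that $J\le28\log K$ or $KJ\le n\log^3K$. Then the second or third term of (2), respectively, is $O(n\log^2K)$. Hence
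$$\mathcal N/\log^2K=O(\min\{n,\sqrt\kappa J\}).$$
We use the classical lower bound for quadratics [NY83, Chapter 7; Nem94]. For $\kappa\ge2$ and $\varepsilon\le1/4$, every deterministic first-order method needs $\Omega(\min\{n,\sqrt\kappa J\})$ queries to reach $\Delta\le\varepsilon\Delta(x_0)$ on some quadratic with condition number at most $\kappa$. Such a function has $\kappa_*=1$, and three oracle queries simulate a round on it. This settles the first case.

Otherwise, take
$$m=\Big\lfloor\frac J{28\log K}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac{\sqrt\kappa}{\log K},\ \frac n{12},\ \sqrt{\frac{\max\{1,n/(4m)\}}\mu},\ \frac1\mu\Big\}\Big\rfloor .$$
For large $C_0$, both are at least $1$, and the function of Lemma 5 has condition number at most $\kappa$. Since $K^{-28m}\ge\varepsilon$, the algorithm needs more than $mT$ rounds, and
$$mT=\Omega\Big(\min\Big\{\frac{\sqrt\kappa J}{\log^2K},\ \frac{nJ}{\log K},\ \frac{\sqrt{KJ(J+D)}}{\log^2K},\ \frac{KJ}{\log^3K}\Big\}\Big).$$
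In this case $KJ=\Omega((J+D)\log^2K)$, so the fourth term is at least a constant times the third. Also $D\le nJ$ and $D\le\sqrt{KJD}$, so the additive terms $D$ in (2) are absorbed. Hence $mT=\Omega(\mathcal N/\log^2K)$. $\blacksquare$
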